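# Consistency of binned mixture estimation under strong mixing via a relative error bound

Claude

*Autonomous unpublished manuscript*

## Abstract

False discovery rate (FDR) control from reduced precision $p$-values can be based on a normal mixture that is fitted to binned $z$-scores. Nguyen et al. (2018) justify this approach by a consistency theorem for dependent data, which they derive from Wald's theorem, a uniform strong law of large numbers, and two results on mixing sequences. We give a short, self-contained proof that uses none of these. The negative log-likelihood is a nonnegative combination of the bin frequencies, so its relative error is at most theirs, at every parameter value. Chebyshev's inequality then completes the argument. The proof requires no stationarity, mixing rate, identifiability, correct specification, or bounds on the means and variances. A supremum in the original statement must be read as an infimum, and we show by example that this correction is necessary.

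**Keywords:** Binned data; consistency; marginal likelihood; mixture model; strong mixing

# 1 Introduction

Imaging studies can produce millions of dependent $p$-values, which are often stored at low precision. In the empirical-Bayes approach to FDR control, these are converted to $z$-scores and modeled by a mixture of a null and an alternative density (Efron, 2004; McLachlan et al., 2006). Rounding makes some of the $z$-scores infinite. Nguyen et al. (2018) therefore fit the mixture to bin counts, by maximum marginal likelihood (MML). Their theoretical result, Proposition 1 of that article, is that the MML estimator is consistent under strong mixing. A journal version appeared as Nguyen et al. (2019); all of our comments refer to the arXiv text of July 2018.

Consistency arguments of this kind go back to Wald (1949). Non-identifiable models are treated by Redner (1981), and misspecified models by White (1982) and Rublík (1995). For finite sample spaces, where one can work directly with the cell frequencies, see Rao (1957), Birch (1964), and Brøns & Keiding (1971). Nguyen et al. (2018) use the form of Wald's theorem in van der Vaart (1998, Thm. 5.14). They adapt it to dependent data via Andrews (1992, Thm. 4) and White (2001, Cor. 3.48 and Thm. 3.49).

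In this article, we replace that chain of results by one inequality and one variance bound. Both have precedents. Approximating a nonnegative cost within factors $1\pm\eta$, so that near-minimizers carry over, is the idea behind coresets; see Lucic et al. (2018, Def. 1) for the case of normal mixtures. Bounding a variance by an average of mixing coefficients is classical; Hansen (2019) gives a general weak law under a condition on such averages. Our contribution is to observe that, for binned data, the coreset inequality holds term by term, and that these two facts suffice for the theorem.

Section 2 defines the estimator and states the result. Section 3 compares the statement and proof with earlier ones, and Section 4 concludes. The whole proof is in the Appendix, and it depends only on the definitions of Section 2.

# 2 Binned Estimation of the Mixture Model

Fix $-\infty=b_0<b_1<\dots<b_m=\infty$, and write $[m]=\{1,\dots,m\}$. Let $B_j=(b_{j-1},b_j]$ for $j\in[m]$, with $-\infty$ assigned to $B_1$. For the $i$th $z$-score $Z_i$, we record $\boldsymbol X_i=(X_{i1},\dots,X_{im})^\top$, where $X_{ij}$ is the indicator of $\{Z_i\in B_j\}$.

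Let $\boldsymbol\theta=(\pi_0,\mu_0,\sigma_0^2,\mu_1,\sigma_1^2)^\top$ and $\pi_1=1-\pi_0$. The two-component normal mixture gives $B_j$ the probability

$$
p_j(\boldsymbol\theta)=\sum_{k=0}^{1}\pi_k\left[\Phi\left(\frac{b_j-\mu_k}{\sigma_k}\right)-\Phi\left(\frac{b_{j-1}-\mu_k}{\sigma_k}\right)\right],
$$

where $\Phi$ is the standard normal distribution function. Each $p_j$ is continuous and takes values in $(0,1]$. The proof uses nothing else about the model.

We allow the parameter space $\Theta$ to be any nonempty subset of $[0,1]\times(\mathbb R\times(0,\infty))^2$. The choice of Nguyen et al. (2018) is

$$
\Theta=(0,1)\times\left([\underline\mu,\overline\mu]\times[s,S]\right)^2, \tag{1}
$$

where $-\infty<\underline\mu<\overline\mu<\infty$ and $0<s<S<\infty$.

## 2.1 The Marginal Likelihood Estimator

Suppose that the $\boldsymbol X_i$ are identically distributed, and put $q_j=\mathbb EX_{1j}$ and $\hat q_j=n^{-1}\sum_{i=1}^nX_{ij}$. The $q_j$ need not arise from the model, and some may be zero. Define

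$$
Q_n(\boldsymbol\theta)=\sum_{j=1}^m\hat q_j\log\frac1{p_j(\boldsymbol\theta)}
\qquad\text{and}\qquad
Q(\boldsymbol\theta)=\sum_{j=1}^m q_j\log\frac1{p_j(\boldsymbol\theta)}.
$$

The log-marginal likelihood is $-nQ_n$, and the expected log-mass of one observation is $-Q$. The maximizers of the latter form the set

$$
\Theta_0=\{\boldsymbol\theta\in\Theta:Q(\boldsymbol\theta)=Q_*\},\qquad\text{where } Q_*=\inf_\Theta Q\in[0,\infty).
$$

An MML estimator is a global minimizer of $Q_n$ over $\Theta$. More generally, we admit any $\Theta$-valued estimator such that

$$
Q_n(\hat{\boldsymbol\theta}_n)\le\inf_TQ_n+R_n,\qquad R_n\to0\text{ in probability}, \tag{2}
$$

for some fixed $T\subset\Theta$ with $\inf_TQ=Q_*$. Taking $T=\Theta$ and $R_n=0$ gives the MML estimator. Taking $T$ to be one point of $\Theta_0$ gives the approximate maximizers of van der Vaart (1998, Thm. 5.14).

## 2.2 Consistency under Strong Mixing

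For each integer $r\ge0$, let

$$
\alpha(r)=\sup\left|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)\right|,
$$

where the supremum is over $t\ge1$, $E\in\sigma(\boldsymbol X_i:i\le t)$, and $F\in\sigma(\boldsymbol X_i:i\ge t+r)$. The sequence is *strongly mixing* if $\alpha(r)\to0$ as $r\to\infty$. We take an infimum over the empty set to be $\infty$.

**Proposition 1.** *Let $\boldsymbol X_1,\boldsymbol X_2,\dots$ be identically distributed and strongly mixing, and let $\hat{\boldsymbol\theta}_n$ satisfy (2). Then, for each $\epsilon>0$ and each compact $\mathbb K\subset\Theta$,*

$$
\lim_{n\to\infty}\mathbb P\left(\inf_{\boldsymbol\theta\in\Theta_0}\|\hat{\boldsymbol\theta}_n-\boldsymbol\theta\|\ge\epsilon\ \text{ and }\ \hat{\boldsymbol\theta}_n\in\mathbb K\right)=0. \tag{3}
$$

*Remark* 1. With $\Theta$ as in (1), this is Proposition 1 of Nguyen et al. (2018), after two slips are corrected. Their statement says "strongly-dependent" where their discussion and proof use strong mixing. It also has a supremum over $\Theta_0$, whereas the theorem of van der Vaart that they invoke concerns the distance to $\Theta_0$, as in (3). The two forms agree when $\Theta_0$ is a single point. Section 3.1 shows that the supremum form is false in general.

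*Remark* 2. The set (1) has compact closure $\overline\Theta$. Each added point describes a single normal distribution, which is also described by a point of $\Theta$ with equal components. Hence $Q_n$ and $Q$ attain their minima over $\overline\Theta$ within $\Theta$. In particular, an MML estimator exists and $\Theta_0$ is nonempty. If no single normal distribution in the model attains $Q_*$, then $\Theta_0$ is also the set of minimizers of $Q$ over $\overline\Theta$. Applying Proposition 1 with $\overline\Theta$ as both the parameter space and the compact set then shows that (3) holds without the condition $\hat{\boldsymbol\theta}_n\in\mathbb K$.

# 3 Assessment of the Statement and the Proof

## 3.1 The Effect of Label Switching

In (1), let the means range over $[-3,3]$ and the variances over $[1/2,1]$. Use three bins, with $b_1=-1$ and $b_2=1$. Draw the $Z_i$ independently from the mixture with parameter $(1/2,-3,1,3,1)^\top$, and let $\hat{\boldsymbol\theta}_n$ be any MML estimator. By Gibbs' inequality, $\Theta_0$ consists of the parameters for which $p_j=q_j$ for all $j$. It contains the generative parameter and also $(1/2,3,1,-3,1)^\top$. These points are $6\sqrt2$ apart, so that always

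$$
\sup_{\boldsymbol\theta\in\Theta_0}\|\hat{\boldsymbol\theta}_n-\boldsymbol\theta\|\ge3\sqrt2 .
$$

Here $q_1=q_3>\Phi(2)/2>0.48$. A normal distribution with variance at most one gives one of the outer bins a probability of at most $\Phi(-1)<0.16$. Thus no single normal distribution in the model attains $Q_*$, and both mixing proportions exceed $0.32$ throughout $\Theta_0$. By Remark 2, $\hat{\boldsymbol\theta}_n$ lies in the compact set $\mathbb K=\{\boldsymbol\theta\in\Theta:1/4\le\pi_0\le3/4\}$ with probability tending to one. With $\epsilon=1$ and a supremum in (3), the limit is therefore one.

## 3.2 The Effect of Slow Mixing

The original proof passes through the almost sure convergence of $Q_n$ to $Q$, by way of a strong law that assumes a mixing rate (see Berbee, 1987, on the role of such rates). Under the hypotheses of Proposition 1 alone, this convergence can fail.

Take two bins with $q_1=q_2=1/2$. Generate the data independently over the blocks $I_1=\{1\}$ and $I_k=\{i:(k-1)!<i\le k!\}$, for $k\ge2$. With probability $1/k$, fill $I_k$ with copies of one fair draw. Otherwise, fill it with independent fair draws.

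For $r\ge1$, at most one block meets both $\{i\le t\}$ and $\{i\ge t+r\}$. If there is none, then the two groups of observations are independent. If $I_k$ is such a block, then $k!>r$, and the groups are independent given that $I_k$ was not filled by copying. Conditioning on that event changes any probability by at most $1/k$. Hence $\alpha(r)\le3/\min\{k:k!>r\}\to0$.

However, the events that $I_k$ falls wholly in the first bin are independent and have probabilities at least $1/(2k)$. By the second Borel–Cantelli lemma, infinitely many occur, almost surely. Each gives $\hat q_1\ge1-1/k$ at $n=k!$. Thus

$$
Q_n(\boldsymbol\theta)-Q(\boldsymbol\theta)=\left(\hat q_1-\tfrac12\right)\log\frac{p_2(\boldsymbol\theta)}{p_1(\boldsymbol\theta)} \tag{4}
$$

almost surely fails to converge to zero, whenever $p_1(\boldsymbol\theta)\ne p_2(\boldsymbol\theta)$. Proposition 1 still applies to this sequence.

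## 3.3 Comparison with Other Proofs

In place of the four results cited in the original proof, ours uses Chebyshev's inequality and the fact that a continuous function attains its minimum on a compact set.

Two other routes are standard for finite sample spaces, and both also need a weak law for the frequencies. The first shows that the set of minimizers varies upper semicontinuously with the frequency vector. This calls for a maximum theorem or a subsequence argument, together with some treatment of the non-compactness of $\Theta$.

The second route, which is the closest to ours, uses the additive estimate

$$
\sup_{\boldsymbol\theta}|Q_n(\boldsymbol\theta)-Q(\boldsymbol\theta)|\le\sum_{j=1}^m|\hat q_j-q_j|\,\sup_{\boldsymbol\theta}|\log p_j(\boldsymbol\theta)|,
$$

and then argues as in van der Vaart (1998, Thm. 5.7). One must first bound the bin probabilities away from zero, either over $\Theta$ or after reducing the problem to a suitable subset. Measuring relative error removes this step, since only the sign of $\log p_j$ matters. Indeed, our inequality (5) below remains available when the means are unrestricted, although (4) is then unbounded in $\boldsymbol\theta$ whenever $\hat q_1\ne1/2$.

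# 4 Conclusions

We have proved the consistency of the binned MML estimator directly from the definitions. The argument covers exact and approximate maximizers, misspecified models, and arbitrarily slow mixing. It applies unchanged to any model with continuous and positive bin probabilities, including normal mixtures with more components. As in Nguyen et al. (2018), the bins are fixed, and the result does not assert that a particular run of the EM algorithm finds a global maximizer.

# Appendix

## Proof of Proposition 1

Let $C$ be the set of points of $\mathbb K$ at distance at least $\epsilon$ from $\Theta_0$. We must show that $\mathbb P(\hat{\boldsymbol\theta}_n\in C)\to0$, and we may assume that $C$ is nonempty. Since $Q$ is continuous and $C$ is compact and disjoint from $\Theta_0$, we have $\min_CQ>Q_*$. Fix $\eta\in(0,1)$ so small that $(1+\eta)Q_*+\eta<(1-\eta)\min_CQ$.

Suppose that $R_n\le\eta$ and that $|\hat q_j-q_j|\le\eta q_j$ for all $j\in[m]$. Multiplying the $j$th inequality by $\log(1/p_j)\ge0$ and summing gives

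$$
(1-\eta)Q\le Q_n\le(1+\eta)Q\quad\text{on all of }\Theta. \tag{5}
$$

By (5) and (2),

$$
(1-\eta)Q(\hat{\boldsymbol\theta}_n)\le Q_n(\hat{\boldsymbol\theta}_n)\le\inf_TQ_n+\eta\le(1+\eta)Q_*+\eta<(1-\eta)\min_CQ,
$$

and so $\hat{\boldsymbol\theta}_n\notin C$.

It remains to bound the probability that the supposition fails. The $X_{ij}$ are indicators, so $|\operatorname{cov}(X_{ij},X_{kj})|\le\alpha(|i-k|)$ by the definition of $\alpha$. Summing over $i,k\in[n]$ gives

$$
\operatorname{var}(\hat q_j)\le v_n:=\frac2n\sum_{r=0}^{n-1}\alpha(r),
$$

and $v_n\to0$ because $\alpha(r)\to0$. If $q_j=0$, then $\hat q_j=0$ almost surely. Chebyshev's inequality for the other bins yields

$$
\mathbb P(\hat{\boldsymbol\theta}_n\in C)\le\mathbb P(R_n>\eta)+\sum_{j:\,q_j>0}\frac{v_n}{\eta^2q_j^2}\longrightarrow0.\qquad\blacksquare
$$

*Remark* 3. Mixing is used only to show that $\operatorname{var}(\hat q_j)\to0$, so spatial data need not be ordered as a sequence. For example, if each voxel is pairwise independent of all but at most $D$ others, then the proof applies with $v_n=(D+1)/(4n)$.
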